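# CONVERGENCE AND FAILURE OF THE PLATEAU STEPSIZE RULE FOR THE INCREMENTAL GRADIENT METHOD WITH MOMENTUM TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental gradient method with momentum under the plateau rule. This rule cuts the stepsize by a fixed factor, and restarts from the best point found, whenever a fixed number of epochs fail to lower the objective. It has no sufficient-decrease test. Our main results hold for almost every smooth coercive sum in two or more variables, convex or not, with bounded gradients if momentum is used. Suppose that the summands are reshuffled in each epoch and that the objective is tested at a look-ahead point, which is the iterate itself when there is no momentum. Then, with probability one, the iterates converge to a stationary point and are within $O(1/t)$ of it after $t$ epochs. No parameter needs tuning. In contrast, from almost every starting point, the method does not converge to a local minimizer if the order is fixed and there is no momentum. When the summands outnumber the variables, the same failure occurs with probability one under sampling with replacement. It then also occurs under reshuffling, if the momentum parameter is positive and rational and the objective is tested at the iterate. Local convergence and failure results are also given for the rule without restarts.

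**Key words.** incremental gradient method, random reshuffling, momentum, adaptive stepsize, convergence analysis, prevalence

**AMS subject classifications.** 90C30, 65K05, 62L20

## 1. Introduction.

Let $f_1,\dots,f_m$ be smooth functions on $\mathbb R^n$, where $m\ge2$ and $n\ge2$. We wish to minimize

$$f(x)=\sum_{i=1}^m f_i(x).\tag{1}$$

The incremental gradient method with momentum term, or on-line backpropagation, updates a point $x$ and a direction $d$ using one summand at a time:

$$d^+=\zeta d+\nabla f_i(x),\qquad x^+=x-\alpha d^+.\tag{2}$$

Here $\alpha>0$ is the stepsize and $\zeta\in[0,1)$ is the momentum parameter. An *epoch* consists of $m$ steps. Its indices are either $1,\dots,m$ (*fixed order*), a fresh uniformly random permutation (*reshuffling*), or $m$ independent uniform draws (*sampling with replacement*).

A long-standing way to choose $\alpha$ is to watch $f$ and to cut $\alpha$ when $f$ stops improving; see [6, p. 124] for early rules of this kind. We call this the *plateau rule*. Tseng [16] pointed out that such rules rested on experiment alone. He proved convergence for a rule that imitates them, assuming $\zeta^m<1/2$. His rule adds a sufficient-descent test involving Lipschitz constants and a test involving $\nabla f$. The rules of Grippo [3] and Solodov [15] also add quantitative tests.

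Later rate results mostly concern stepsizes fixed in advance. On strongly convex sums, the stepsize $c/t$ gives distance $O(1/t)$ after $t$ epochs if $c$ exceeds a threshold set by the curvature [4]. Reshuffling with a tuned constant stepsize gives objective error $O(1/t^2)$ up to logarithms [11], and for fixed $m$ this order is best possible for such stepsizes [1], [14]. Reshuffling with momentum is analyzed in [13], and prescribed geometric decay in [2]. The work closest to our negative results is [12], which shows that a test based on inner products of successive gradients cuts the stepsize too early. We know of no result deciding whether the plateau rule itself converges.

In this paper we show that the answer depends on the order of the summands and on where $f$ is tested. Put

$$h=\frac{\alpha}{1-\zeta},\qquad z=x-h\zeta d.\tag{3}$$

The *look-ahead point* $z$ is where the iterate would come to rest if no more gradients were added. It is a standard device in proofs (see [13]), and $z=x$ if $\zeta=0$. The following holds for almost every problem satisfying Assumption A, in the sense of section 2.

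| Order | Test point | Behavior of the best point found |
|---|---|---|
| reshuffling | $z$, any $\zeta$ | converges to a stationary point at rate $O(1/t)$ |
| fixed | $x=z$, $\zeta=0$ | does not converge to a local minimizer |
| with replacement, $m>n$ | $z$, any $\zeta$ | does not converge to a local minimizer |
| either random order, $m>n$ | $x$, rational $\zeta>0$ | does not converge to a local minimizer |

The first row holds for every starting point (Propositions 3.4 and 4.3), and the others for almost every starting point (Propositions 5.1 and 5.3). Statements about random orders hold with probability one. Thus, under reshuffling, the heuristic attains the $O(1/t^2)$ objective error of tuned stepsizes without knowing any constant of the problem. Section 6 treats the rule without restarts.

The mechanism is as follows. Near a minimizer, the gradient contributes a decrease of about $h\|\nabla f\|^2$ per epoch. In the first row, the random part of the change in $f$ has order $h^2\|\nabla f\|$. It triggers a cut only when $\|\nabla f\|=O(h)$, which is when the current stepsize has done all it can. In the last two rows the random part has order $h\|\nabla f\|$, so cuts keep coming and the method freezes. With a fixed order there is no random part, and $f$ can decrease forever as the iterates approach a limit cycle (cf. [9]).

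We use second-order expansions of an epoch as in [5], and the notion of "almost every" from [7]. Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they do not depend on the epoch or on the current stepsize.

## 2. Method description.

We make the following assumption in sections 2–5.

**Assumption A.** Each $f_i$ is $C^3$, and $f(x)\to\infty$ as $\|x\|\to\infty$. If $\zeta>0$, each $\nabla f_i$ is bounded.

The *test point* $p$ is either $z$ (the *look-ahead test*) or $x$ (the *plain test*).

**Incremental gradient method with plateau rule.** Choose $\alpha_0>0$, $\omega\in(0,1)$, $\zeta\in[0,1)$, an integer $P\ge1$ (the *patience*), and $y_0\in\mathbb R^n$. Stage $j=0,1,\dots$ runs as follows.

*Step 0.* Set $x=y_j$, $d=0$, and $\alpha=\alpha_j:=\omega^j\alpha_0$. Let the *record* be $y_j$.

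*Step 1.* Run an epoch of (2). If $f(p)$ is smaller than the value of $f$ at the record, make $p$ the record.

*Step 2.* If $P$ consecutive epochs of this stage have produced no record, let $y_{j+1}$ be the record and end the stage. Otherwise return to Step 1.

Momentum is carried across epochs within a stage. We write $h_j=\alpha_j/(1-\zeta)$ and call $(x,d)$ the *state*. By induction, $K$ steps with gradients $\gamma_1,\dots,\gamma_K$ produce

$$z^+=z-h\sum_{l=1}^K\gamma_l,\qquad x^+=z+h\zeta^{K+1}d-h\sum_{l=1}^K(1-\zeta^{K+1-l})\gamma_l.\tag{4}$$

The records lie in a compact level set, and each iterate comes at most $mP$ steps after a record or a restart. By Assumption A, it follows that

$$x\text{ and }d\text{ are bounded, and }x,z\text{ are within }Ch\text{ of the record.}\tag{5}$$

Some problems must be excluded from our results, since all orders coincide when the $f_i$ are identical. For each multi-index $\nu$, let $\varphi_\nu(x)=x^\nu e^{-\|x\|^2}$. Fix numbers $\epsilon_\nu>0$, as small as desired, with $\sum_\nu\epsilon_\nu\|\varphi_\nu\|_{C^3}<\infty$. Let the $a_{i\nu}$ be independent and uniform on $[-\epsilon_\nu,\epsilon_\nu]$.

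A property holds for *almost every problem* if, for **every** $f_1,\dots,f_m$ satisfying Assumption A, it holds with probability one for the functions

$$f_i+\sum_\nu a_{i\nu}\varphi_\nu,\qquad i=1,\dots,m.$$

This is a form of prevalence [7]. The perturbation preserves Assumption A and is not part of the method. The parameters $\alpha_0,\omega,\zeta,P$ are arbitrary but fixed, and the exceptional set may depend on them.

## 3. Global convergence analysis.

The main difficulty is to show that every stage ends, since arbitrarily small decreases count as progress and the stepsize may be large. We do this by counting dimensions. At a stationary point $x^*$ of $f$, write

$$g_i=\nabla f_i(x^*),\qquad H_i=\nabla^2f_i(x^*),\qquad H=\sum_iH_i,$$

so that $\sum_ig_i=0$.

**LEMMA 3.1.** (a) *Fix indices $i_1,\dots,i_r$ and an affine space $V$ of tuples $(x_1,\dots,x_r,\gamma_1,\dots,\gamma_r,p_0,\dots,p_q)$ of vectors in $\mathbb R^n$, with $\dim V<rn+q$. For almost every problem, no tuple in $V$ has distinct pairs $(i_l,x_l)$, distinct points $p_k$, and*

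$$\nabla f_{i_l}(x_l)=\gamma_l\quad(1\le l\le r),\qquad f(p_k)=f(p_0)\quad(1\le k\le q).$$

*When $q=0$, the point $p_0$ is omitted.*

(b) *Let $Q$ be a polynomial in $(g_i,H_i)_{i\le m}$ that is not identically zero on the subspace $\sum_ig_i=0$. For almost every problem, $Q\ne0$ at every stationary point.*

*Proof.* By Hermite interpolation, if $D$ is large, a combination of the $\varphi_\nu$ with $|\nu|\le D$ can be given arbitrary values, gradients, and Hessians at any $r+q+1$ distinct points. Let $a$ collect the coefficients with $|\nu|\le D$, and freeze the others.

In (a), the $rn+q$ equations are $C^1$ in the tuple and in $a$. Their derivative in $a$ is onto wherever the distinctness conditions hold. The solutions therefore form a $C^1$ manifold of dimension smaller than that of $a$, whose projection to $a$ is a null set. Fubini's theorem gives (a).

In (b), the set where $\sum_ig_i=0$ and $Q=0$ is a finite union of manifolds of codimension greater than $n$. The map $(x,a)\mapsto(\nabla f_i(x),\nabla^2f_i(x))_i$ is a $C^1$ submersion, so the same argument applies. □

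Taking $Q=\det H$ shows that, for almost every problem, the stationary points are nondegenerate. Each level set then contains finitely many of them.

**LEMMA 3.2.** *For almost every problem, every $y_0$, either random order, and either test, every stage ends with probability one.*

*Proof.* Suppose that a stage never ends. Let $f_\infty$ be the limit of the record values, and let $s$ be a cluster point of the states at the ends of epochs, which exists by (5).

Apply the conditional Borel–Cantelli lemma to all rational balls and all finite sequences of permutations. With probability one, each such sequence is drawn infinitely often from states arbitrarily close to $s$. Any $P$ consecutive epochs contain a record, so continuity gives the following property:

(∗) Along every infinite sequence of permutations started from $s$, with the stepsize of this stage, $f(p)=f_\infty$ infinitely often.

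We show that, for almost every problem, no state has this property for any $\alpha_j$. A step that evaluates $\nabla f_i(x)$ is said to *use the pair* $(i,x)$. Each space below is determined by $j$ and finite combinatorial data, so Lemma 3.1(a) is applied only countably many times.

*Case 1: finitely many states are reachable from $s$.* Take a minimal nonempty set of these states that is invariant under all permutations. Each of its states is the image of one of its states.

Suppose that the epochs started from this set use $r$ distinct pairs, involving $N$ distinct points. The first point of an epoch is paired with all $m$ indices, so $r\ge N+m-1>N$. By (2), each pair used satisfies

$$\alpha\nabla f_i(x)=x-x^++\zeta(x-x^-),$$

where the preceding and following iterates $x^-$ and $x^+$ are among the $N$ points. The points and gradients thus lie in a linear space of dimension at most $Nn<rn$. Lemma 3.1(a) excludes this.

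*Case 2: infinitely many states are reachable.* By König's lemma, the states are all distinct along some infinite sequence of permutations. A state is determined by the last two iterates, so this sequence uses infinitely many pairs.

Consider an initial segment that uses $r$ distinct pairs, with gradients $\gamma_1,\dots,\gamma_r$. By (4), its iterates and test points are linear functions of $(s,\gamma_1,\dots,\gamma_r)$, which ranges over a space of dimension $rn+2n$. If $2n+2$ distinct test points have value $f_\infty$, then Lemma 3.1(a) applies with $q=2n+1$.

Otherwise, by (∗), some test point recurs infinitely often. Choose four of its occurrences so that a pair is used for the first time between any two consecutive ones. Equating consecutive occurrences gives three linear vector equations with scalar coefficients. By (4), each equation has a nonzero coefficient on its new gradient, and it does not involve gradients first used later. The three equations are thus independent and reduce the dimension to $rn-n$. Again Lemma 3.1(a) applies. □

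The next lemma shows that cuts do not come too early.

**LEMMA 3.3.** *Suppose that each epoch uses a permutation and that the look-ahead test is used. There is a constant $C_1$ such that, for small $h$, every epoch starting with $\|\nabla f(z)\|\ge C_1h$ satisfies*

$$f(z^+)\le f(z)-\tfrac h2\|\nabla f(z)\|^2,\qquad\|z^+-z\|\le2h\|\nabla f(z)\|.\tag{6}$$

*Consequently, $\|\nabla f(y_{j+1})\|<C_1h_j$ whenever $j$ is large and stage $j$ ends.*

*Proof.* By (4) and (5), $z^+=z-h\nabla f(z)+O(h^2)$. Since $\nabla f$ is Lipschitz on bounded sets, (6) follows. The epoch of stage $j$ that starts from its final record $y_{j+1}$ does not lower $f$, which gives the last claim. □

**PROPOSITION 3.4.** *Use reshuffling and the look-ahead test. For almost every problem and every $y_0$, with probability one, the stepsize tends to zero and the iterates converge to a stationary point of $f$.*

*Proof.* The stepsize tends to zero by Lemma 3.2. Suppose that $\bar x$ is a cluster point of the records and that $\|\nabla f\|\ge\epsilon>0$ on the ball of radius $2\delta$ about $\bar x$.

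For small $h$, (6) shows that an epoch started from a record in this ball produces a record and lowers $f$ by at least $\frac\epsilon4\|z^+-z\|$. Since the stage ends, the records must leave the ball. Each late visit within distance $\delta$ of $\bar x$ is therefore followed by a decrease of at least $\epsilon\delta/4$. This cannot happen infinitely often.

Thus all cluster points are stationary, and there are finitely many of them. The distance between consecutive records tends to zero, so the records converge. By (5), so do the iterates. □

## 4. Convergence rate and stepsize analysis.

We now show that stage $j$ lasts $O(1/h_j)$ epochs. Fix a stationary point $x^*$. For an index sequence $I=(i_1,\dots,i_K)$ with $K\le mP$, and for a permutation $\pi$, define

$$\xi(I,d)=\sum_{k=1}^KH_{i_k}\Big(\sum_{l<k}(1-\zeta^{k-l})g_{i_l}-\zeta^kd\Big),\qquad d_\pi=\frac1{1-\zeta^m}\sum_{k=1}^m\zeta^{m-k}g_{\pi(k)}.$$

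Taylor expansion in (4) shows that the steps $I$ give

$$z^+=z-h\sum_{k}\nabla f_{i_k}(z)+h^2\xi(I,d)+O\big(h^2(h+\|z-x^*\|)\big).\tag{7}$$

An epoch with order $\pi$ gives

$$d^+=\zeta^md+(1-\zeta^m)d_\pi+O(h+\|z-x^*\|).\tag{8}$$

Put $w=\nabla f(z)/h$. If $\|z-x^*\|=O(h)$, then (7) yields, for such an epoch,

$$w^+=w-hH\big(w-\xi(\pi,d)\big)+O(h^2),\tag{9}$$

$$f(z^+)-f(z)=h^3\langle w,\xi(\pi,d)-w\rangle+O(h^4).\tag{10}$$

The average of $d_\pi$ over all permutations is zero. The average of $\xi(\pi,0)$ is

$$b=-\frac{\sum_{1\le l<k\le m}(1-\zeta^{k-l})}{m(m-1)}\sum_iH_ig_i.$$

**Assumption B** (at $x^*$). The matrix $H$ is nonsingular, and $\langle\sum_kH_kg_k,Hg_i\rangle\ne0$ for some $i$.

For almost every problem this holds at every stationary point, by Lemma 3.1(b). Indeed, the inner product with $i=1$ is nonzero if $g_1=-g_2\ne0$, $H_1$ is the identity, and the other $g_k,H_k$ vanish.

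The first lemma says that $w$ follows its mean dynamics. The second says that a cut can be triggered near the equilibrium $b$ of those dynamics.

**LEMMA 4.1.** *Fix $R,S>0$. Run reshuffled epochs with a small constant $h$, starting from $\|z-x^*\|\le Rh$, with $d=0$ if $\zeta>0$. Outside an event of probability at most $C\exp(-ch^{-1/3})$ that depends only on the permutations,*

$$w_t=b+(\mathrm{Id}-hH)^t(w_0-b)+O(h^{1/3}),\qquad0\le t\le S/h.\tag{11}$$

*Proof.* Since $z^+=z-h\nabla f(z)+O(h^2)$, Gronwall's inequality gives $\|z_t-x^*\|=O(h)$ for $t\le S/h$. Let $\bar d_t$ solve (8) without its error term, with $\bar d_0=0$. Then $\xi(\pi_t,d_t)=\xi(\pi_t,\bar d_t)+O(h)$.

The vector $\bar d_t$ has mean zero and is independent of $\pi_t$, so $\xi(\pi_t,\bar d_t)$ has mean $b$. Changing one permutation changes any partial sum of these vectors by at most $C$. By the bounded differences inequality [10] and a union bound, the centered partial sums up to time $S/h$ have norm at most $h^{-2/3}$, outside an event of the stated probability. Unrolling (9) and summing by parts gives (11). □

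**LEMMA 4.2.** *Let Assumption B hold and use the look-ahead test. There are $\delta>0$ and a finite sequence $W$ of permutations with the following property. If $h$ is small, $z$ is near $x^*$, $\|w-b\|\le\delta$, and $W$ is drawn next, then the stage ends by the end of $W$.*

*Proof.* Let $\phi(\pi,d)=\langle b,\xi(\pi,d)-b\rangle$. Let $\pi'$ be obtained from $\pi$ by moving its first index to the end.

In $\xi(\pi,d_\pi)$, the matrix $H_{\pi(k)}$ multiplies $\sum_{l<k}g_{\pi(l)}$ minus $\zeta$ times the periodic direction preceding step $k$. That direction depends only on the cyclic order. Hence

$$\xi(\pi',d_{\pi'})=\xi(\pi,d_\pi)-Hg_{\pi(1)}.$$

By Assumption B, $\phi(\pi,d_\pi)\ne0$ for some $\pi$.

We next use the sub-action argument of ergodic optimization (see [8]). Let $d$ evolve by (8) without its error term. Let $U(d)$ be the supremum of the sums of $\phi$ along all finite sequences of permutations started from $d$. These sums are Lipschitz in $d$ with a common constant, so $U$ is either Lipschitz or identically $+\infty$.

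Suppose that $U$ is Lipschitz. Then $U(d)-\phi(\pi,d)-U(d^+)$ is continuous and nonnegative. It has mean zero when $d$ has its stationary law and $\pi$ is independent of $d$. The support of that law contains every $d_\pi$, and $d^+=d$ when $d=d_\pi$. Thus $\phi(\pi,d_\pi)=0$ for all $\pi$, a contradiction.

So $U\equiv+\infty$. Take a sequence with a sufficiently large sum and append any $P$ permutations. The last $P$ partial sums of the resulting sequence $W$ then exceed $1$ for every $d$ allowed by (5).

By (8)–(10), at each of the last $P$ test points, $f$ exceeds its value at the start of $W$ by at least $h^3(1-C\delta-Ch)$. For small $\delta$ and $h$, none of these points is a record. □

**PROPOSITION 4.3.** *Use reshuffling and the look-ahead test. For almost every problem and every $y_0$, with probability one, the limit $x^*$ satisfies*

$$\alpha^t=O(1/t),\qquad\|x^t-x^*\|=O(1/t),\qquad|f(x^t)-f(x^*)|=O(1/t^2).$$

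*Here $x^t$ and $\alpha^t$ are the iterate and the stepsize after $t$ epochs in total, including discarded epochs.*

*Proof.* There are finitely many possible limits, all satisfying Assumption B. Fix one, and consider the runs that converge to it. By Lemma 3.3 and the nonsingularity of $H$, we have $\|y_j-x^*\|\le Rh_j$ for some constant $R$ and all large $j$.

Take $\delta$ and $W$ from Lemma 4.2. Choose $S_1$ so that, for $t\ge S_1/h$, the component of $(\mathrm{Id}-hH)^t(w_0-b)$ in the positive eigenspace of $H$ has norm at most $\delta/4$. Let $S>S_1+2$ be a constant to be chosen below.

We may draw an infinite sequence of permutations for each stage in advance. The probability that no copy of $W$ begins between epochs $S_1/h_j$ and $(S_1+1)/h_j$ is at most $Ce^{-c/h_j}$. By the Borel–Cantelli lemma, in every late stage such a copy exists and (11) holds.

If the stage survives this copy, then $\|w_t-b\|>\delta$ at its beginning. The component of $(\mathrm{Id}-hH)^t(w_0-b)$ in the negative eigenspace of $H$ then has norm at least $\delta/2$. This is impossible if $H$ is positive definite.

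Otherwise that component grows exponentially in $ht$. For a large enough constant $S$, a stage surviving until epoch $\lfloor S/h\rfloor$ has $\langle w,H^{-1}w\rangle\le-1$ at that epoch. Then

$$f(z)-f(x^*)=\tfrac12h^2\langle w,H^{-1}w\rangle+O(h^3)<0.$$

This is also impossible, because the record values decrease to $f(x^*)$.

Thus every late stage $j$ lasts at most $S/h_j$ epochs, and its iterates stay within $Ch_j$ of $x^*$. Summing a geometric series gives $t\le C/h_j$ throughout stage $j$, for large $j$. The three bounds follow. □

## 5. Failure under other orders and under the plain test.

We begin with the fixed order.

**PROPOSITION 5.1.** *Use the fixed order and $\zeta=0$. For almost every problem and almost every $y_0$, the records do not converge to a local minimizer of $f$.*

*Proof.* Write $\xi=\xi((1,\dots,m),0)$. The polynomial $\det[\xi,H\xi,\dots,H^{n-1}\xi]$ is nontrivial: if $g_1=-g_2$ and the other $g_i$ vanish, then $\xi=H_2g_1$, while $H$ can be chosen freely through $H_1$.

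By Lemma 3.1(b), we may thus assume that at each local minimizer $H$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$. We may also assume that all coordinates $\xi_k$ are positive in a suitable orthonormal eigenbasis. Suppose that the records converge to such a point $x^*$.

If some stage never ends, then $x^*$ returns to itself after at most $P$ epochs. List the $r$ distinct pairs among those used in these epochs and the pairs $(i,x^*)$, $1\le i\le m$. The return and the stationarity of $x^*$ are two linear vector equations on the gradients. They are independent unless all these iterates equal $x^*$, which would give $g_i=0$ for all $i$ and hence $\xi=0$. The dimension is therefore at most $n+rn-2n$, and Lemma 3.1(a) excludes this case.

So every stage ends. By Lemma 3.3 and local strong convexity, the iterates of a late stage are within $O(h)$ of $x^*$. By (9), uniformly over the stage,

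$$w_t=\xi+(\mathrm{Id}-hH)^t(w_0-\xi)+O(h).\tag{12}$$

Let $w^j$ be the initial value of $w$ in stage $j$, and let the final record of that stage occur at its epoch $t_j\ge0$. At that epoch $w=\omega w^{j+1}$, so

$$\omega w^{j+1}_k\ge\min\{w^j_k,\xi_k\}-Ch_j.$$

Put $A=C/(1-\sqrt\omega)$. If $w_k^j\ge Ah_j$ for some large $j$, then $w_k^{j+1}\ge\omega^{-1/2}\min\{w_k^j,\xi_k\}$, and the same holds in all later stages. Each coordinate is therefore of one of two types:

(I) $w^j_k\ge\omega^{-1/2}\xi_k$ for all large $j$;

(II) $w^j_k<Ah_j$ for all large $j$.

The epoch following the final record does not lower $f$. By (10), $\sum_kw_k(w_k-\xi_k)\le Ch$ at that record. Each term is at least $-Ch$, so each is $O(h)$. Hence, at the final record, $w_k=\xi_k+O(h)$ for type I and $w_k=O(h)$ for type II.

*Case 1: some coordinate has type I.* Then (12) forces $h_jt_j\to\infty$, so $w^j\to\xi/\omega$. In a late stage, put $v_t=(x_t-x_{t+1})/h^2=w_t-\xi+O(h)$, where $x_t$ is the iterate after $t$ epochs of the stage. The Jacobian of the epoch map is $\mathrm{Id}-hH+O(h^2)$. Thus

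$$v_{t+1}=(\mathrm{Id}-hH+O(h^2))v_t,\qquad f(x_t)-f(x_{t+1})=h^3\langle\xi+v_t+O(h),v_t\rangle.$$

Choose $\kappa>0$ so that $\langle\xi,v\rangle\ge c\|v\|$ on the cone of vectors $v=(v',v'')\in\mathbb R\times\mathbb R^{n-1}$ with $v'>0$ and $\|v''\|\le\kappa v'$. Since $\lambda_1<\lambda_2$, the recursion for $v_t$ preserves this cone when $h$ is small.

By (12), there is a constant $S$ such that $v_t$ enters the cone by time $S/h$, and its coordinates are bounded below by a positive constant until then. Every epoch therefore lowers $f$. The stage never ends, a contradiction.

*Case 2: all coordinates have type II.* Then $\|y_j-x^*\|\le Ch_j^2$, and (12) gives $t_j\le C$. Each of the first $t_j+1$ epochs of stage $j$ moves $x$ by $h_j^2(\xi+O(h_j))$. Hence

$$x^*-y_j=\tau_j(\xi+O(h_j)),\qquad\tau_j:=\sum_{l\ge j}t_lh_l^2.$$

The epoch following the final record fails, so $(\tau_{j+1}-h_j^2)^2\ge\tau_{j+1}^2-o(h_j^4)$. Thus, from some stage $J$ on, the preceding bounds hold and

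$$\tau_{j+1}\le\tfrac23h_j^2.\tag{13}$$

Fix $J$ and let $M>J$. By (13), distinct strings $(t_J,\dots,t_M)$ have sums $\sum_lt_lh_l^2$ that differ by at least $h_M^2/3$. There are therefore $O(h_M^{-2})$ strings.

For a given string, the map $y_J\mapsto y_{M+1}$ shrinks distances by at most a constant factor, since $\sum_lt_lh_l\le C$. So the possible points $y_J$ are covered by $O(h_M^{-2})$ sets of diameter $O(h_M^2)$. As $n\ge2$, letting $M\to\infty$ shows that they form a null set.

Finally, $y_J$ is the image of $y_0$ under one of countably many compositions of maps $x\mapsto x-\alpha_j\nabla f_i(x)$. By Fubini's theorem, for almost every problem these maps have nonsingular Jacobians almost everywhere. Their preimages of null sets are then null. □

For the remaining cases, the difficulty is the opposite one: stages end too soon. Call a stationary point *noisy* if $H$ is positive definite and $g_1,\dots,g_m$ span $\mathbb R^n$. If $m>n$, Lemma 3.1(b) shows that for almost every problem all local minimizers are noisy.

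**LEMMA 5.2.** *Let $x^*$ be noisy, and fix a bound on $\|d\|$. Use either sampling with replacement and either test, or reshuffling, the plain test, and $\zeta>0$. There are $N$ and $\delta>0$ such that, when $\|x-x^*\|\le\delta$ and $h\le\delta$:*

(a) *some choice of at most $N$ further epochs ends the stage;*

(b) *after a restart, some choice of $P$ epochs ends the stage without a new record.*

*Proof.* Let $p$ be a point already tested in the stage, or the restart point; in (a) we may run one epoch to obtain it. Let $e$ be a unit vector with $\nabla f(p)=\|\nabla f(p)\|e$. By local strong convexity,

$$\langle e,p'-p\rangle\ge0\quad\Longrightarrow\quad f(p')\ge f(p)+c\|p'-p\|^2,\tag{14}$$

and such a point $p'$ is not a new record.

Consider sampling with replacement. The $g_i$ span $\mathbb R^n$ and sum to zero, so $\langle e,g_i\rangle\le-c$ for some $i$, with $c$ independent of $e$. Use only this index. By (4), after $K$ steps we have $\langle e,p'-p\rangle\ge h(cK-\|d\|)$. This proves (a) and (b).

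Now consider reshuffling. Exchanging the last two indices $i,k$ of $\pi$ changes $d_\pi$ by a nonzero multiple of $g_i-g_k$. Hence the $d_\pi$ span $\mathbb R^n$, and their mean $0$ is interior to their convex hull $\mathcal D$.

Suppose that a ball of radius $c$ about $d$ lies in $\mathcal D$. Choose $\pi$ with $\langle e,d_\pi-d\rangle\ge c$ and repeat it. By (3), (7), and (8), the $k$th repetition moves $x$ by

$$h\big[\zeta(1-\zeta^m)\zeta^{m(k-1)}(d_\pi-d)+O(\delta)\big].\tag{15}$$

For any fixed number of repetitions and small enough $\delta$, each resulting test point therefore satisfies $\langle e,p'-p\rangle\ge ch$. Taking $d=0$ proves (b).

For (a), first run through all $m!$ permutations, sufficiently many times. By (8), $d$ is then close to a convex combination of the $d_\pi$ whose weights are all at least $(1-\zeta^m)\zeta^{m\cdot m!}$. A ball of fixed radius about $d$ thus lies in $\mathcal D$, and the preceding argument applies at the new test point. □

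By (a), the expected length of a stage near $x^*$ is bounded independently of $h$.

**PROPOSITION 5.3.** *Let $m>n$. Use either*

(i) *sampling with replacement, the look-ahead test, and any $\zeta\in[0,1)$; or*

(ii) *either random order, the plain test, and a rational $\zeta\in(0,1)$.*

*For almost every problem and almost every $y_0$, with probability one, the records do not converge to a local minimizer of $f$.*

*Proof.* We first record three properties of almost every problem.

First, for almost every $y_0$, no test point is exactly stationary. Indeed, for fixed $y_0$, all points of a finite run are affine functions of the gradients used. If a test point $p$ is stationary, add the pairs $(i,p)$ to those used, obtaining $r$ distinct pairs. Stationarity reduces the dimension to $rn-n$. Now apply Lemma 3.1(a) and Fubini's theorem.

Second, consider an index sequence $I$ of length $K\le mP$. Put

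$$\beta_i=\#\{l:i_l=i\}\ \text{ in case (i)},\qquad\beta_i=\sum_{l:\,i_l=i}(1-\zeta^{K+1-l})\ \text{ in case (ii)}.$$

Call $I$ *balanced* if all $\beta_i$ are equal. If $I$ is not balanced, Lemma 3.1(b) gives $\sum_i\beta_ig_i\ne0$ at every stationary point. In case (ii) no sequence is balanced. This is because, for $i\ne i_1$, the difference $\beta_i-\beta_{i_1}$ is a monic integer polynomial in $\zeta$, which has no rational root in $(0,1)$.

Third, if $I$ is balanced in case (i), then $\xi(I,0)\ne0$ at every stationary point. To see this, write $\xi(I,0)=\sum_iH_iu_i$, with $u_i$ independent of the Hessians. Since $\sum_kg_{i_k}=0$,

$$\sum_i\langle g_i,u_i\rangle=-\tfrac12\sum_{k,l}\zeta^{|k-l|}\langle g_{i_k},g_{i_l}\rangle.$$

The matrix $(\zeta^{|k-l|})$ is positive definite, so some $u_i$ is nonzero unless all $g_i$ vanish. Lemma 3.1(b) therefore applies to $\|\xi(I,0)\|^2$.

Now fix a local minimizer $x^*$. By Lemma 3.2, every stage ends. Choose a small $\epsilon>0$ and then a small $\delta>0$. Condition on the past at the start of a stage $j$ with

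$$h_j\le\delta,\qquad0<\rho:=\|y_j-x^*\|\le\delta.$$

By local strong convexity and (5), all later records lie within $C\rho$ of $x^*$. In particular, consecutive records differ by $O(\rho)$.

Call this stage or a later one *critical* if its $h$ or $h^2$ lies in $[\epsilon\rho,\rho/\epsilon]$. The number of critical stages is at most a constant $B$ depending only on $\epsilon$ and $\omega$. We bound the distance between consecutive records in the other stages.

If $h<\epsilon\rho$, the distance is at most $Ch$.

Suppose instead that $h>\rho/\epsilon$. By (4), a sequence $I$ displaces the test point by $-h\sum_i\beta_ig_i+O(h\delta)$. This holds from any state in case (i), and from the restart in case (ii). For unbalanced $I$, the displacement is too large to produce a record. So in case (ii) the stage has no new record.

In case (i), only balanced sequences can join consecutive records. By (7), their displacement is $h^2\xi(I,d)+O(h\rho+h^3)$. If $h^2>\rho/\epsilon$, this is too large when $d=0$, so there is no first record. If $h^2<\epsilon\rho$, it is at most $C(h^2+h\rho)$.

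These bounds sum over the noncritical stages to at most $C(\epsilon+\delta)\rho$.

Require now that every critical stage draw the epochs given by Lemma 5.2(b). Each such draw has the same conditional probability $p_0>0$, so the requirement has probability at least $p_0^B$. Conditioning on it leaves the draws in the other stages independent and uniform. By Lemma 5.2(a), the conditional expectation of the total movement of the record is at most $C(\epsilon+\delta)\rho\le\rho/4$.

Thus, with probability at least $p_0^B/2$, all later records stay at distance at least $\rho/2$ from $x^*$. This probability bound does not depend on $j$ or $\rho$. By Lévy's zero–one law, convergence to $x^*$ has probability zero. The level set contains finitely many local minimizers, so the result follows. □

**COROLLARY 5.4.** *Let $\zeta=0$ and $m>n$. For almost every problem and almost every $y_0$, the following holds with probability one if $f$ has only one stationary point. Under reshuffling, the record value after $t$ epochs is $\min f+O(1/t^2)$. Under the fixed order or sampling with replacement, its limit is strictly larger than $\min f$.*

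## 6. Extension to the rule without restarts.

In a common variant, a cut changes only $\alpha$ and resets the count of unsuccessful epochs, while $x$, $d$, and the record are kept. With the plain test, this is the scheduler known as ReduceLROnPlateau, applied to $f$ with its tolerances, cooldown, and stepsize floor set to zero. The results of this section are local. They assume only that the $f_i$ are $C^3$ and that the stated conditions hold at $x^*$.

**PROPOSITION 6.1.** *Let $x^*$ be noisy, and use the rule without restarts in any of the settings of Lemma 5.2. For every starting point and every $\alpha_0,\omega,P$, the iterates converge to $x^*$ with probability zero.*

*Proof.* If the iterates converge to $x^*$, then $\|d\|$ is eventually bounded by a constant. Also $\alpha\to0$ almost surely, since otherwise $d\to0$ while some nonzero $g_i$ is drawn infinitely often.

Start from a state near $x^*$ with small $h$. By Lemma 5.2(a), the expected length of the path until it leaves a small ball about $x^*$ is at most $Mh/2$, for some constant $M$. So if $\|x-x^*\|\ge Mh$, the probability of converging to $x^*$ without leaving the ball is at most $1/2$. By Lévy's zero–one law, it suffices to show that some bounded number of suitably chosen epochs leads to such a state.

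Under sampling with replacement, choose a unit vector $e\perp d$ with $\langle e,x-x^*\rangle\ge0$. Repeat an index with $\langle e,g_i\rangle\le-c$. After $K$ steps, $\langle e,x-x^*\rangle$ is at least $cK$ times the current $h$. Take $K$ large.

Under reshuffling, use the sequence from the proof of Lemma 5.2(a), with $K$ repetitions of $\pi$. Let $h$ be the value in force at the first repetition. Formula (15) holds for each repetition with its own stepsize, so, if the ball is small enough, all $K$ test points satisfy $\langle e,p'-p\rangle\ge ch$. By (14), none is a record, and the last is at distance at least $ch$ from $x^*$, with $c$ independent of $K$. At least $\lfloor K/P\rfloor$ cuts have occurred by then. Again take $K$ large. □

For $\zeta=0$, write $\xi_\pi=\xi(\pi,0)$. The condition on these vectors in the next result is open. It holds, for example, at a noisy point where all $H_i$ are equal.

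**PROPOSITION 6.2.** *Use reshuffling, $\zeta=0$, and the rule without restarts. Let $x^*$ be a stationary point at which $H$ is positive definite and $0$ is interior to the convex hull of the $\xi_\pi$. For every $y_0\ne x^*$ near $x^*$, the probability that $\|x^t-x^*\|=O(1/t)$ tends to one as $\alpha_0\to0$.*

*Proof.* Choose $\epsilon>0$ so that the hull contains the balls of radius $2\epsilon$ about $0$ and about $b$. Define

$$\psi(w)=\|w\|-\max_\pi\frac{\langle w,\xi_\pi\rangle}{\|w\|},\qquad\psi(0)=-2\epsilon.$$

Then $\psi(w)\le\min\{\|w\|,\|w-b\|\}-2\epsilon$. For bounded $w$, (10) shows that the largest change in $f$ over all orders is

$$-h^3\|w\|\psi(w)+O(h^4).\tag{16}$$

Lemma 3.3 applies locally. Fix a large $R_0\ge(C_1+1)/\omega$ and then a small $\delta\in(0,\epsilon/2)$. Call a state *good* if $\|w\|\le R_0$, $\psi(w)>0$, and the next epoch produces a record whatever its order. For small $\alpha_0$, (6) shows that stage $0$ produces a record in every epoch until $\|w\|\le R_0$. The first such state is good.

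Start from a good state. On the event of Lemma 4.1, $\|w\|\le R:=R_0+2\|b\|+1$. Moreover, for a constant $S$, $\psi$ falls below $-2\delta$ within $S/h$ epochs unless the stage ends first.

The function $\psi$ is Lipschitz away from $0$, and $w$ moves by $O(h)$ per epoch. To fall below $-2\delta$, it must therefore spend at least $c/h$ epochs in $[-2\delta,-\delta]$. In that range, by (16), repeating a suitable order $P$ times ends the stage. So, except with probability $C\exp(-ch^{-1/3})$, the stage ends within $S/h$ epochs with $\psi\ge-2\delta$ throughout.

At that moment the record is $P$ epochs old. Hence $\epsilon\le\|w\|\le C_1+1$, and $f$ exceeds the record value by at most $3PR\delta h^3$. The cut replaces $w$ by $w/\omega$, and

$$\psi(w/\omega)=\psi(w)+(1/\omega-1)\|w\|\ge(1/\omega-1)\epsilon/2$$

for small $\delta$. By (16), the next epoch lowers $f$ by at least $ch^3$, with $c$ independent of $\delta$. If $3PR\delta<c$, this produces a record, so the new stage starts in a good state.

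The exceptional probabilities sum over the stages to a quantity that tends to zero with $\alpha_0$. Outside the exceptional events, each stage $j\ge1$ lasts at most $S/h_j$ epochs and stays within $Ch_j$ of $x^*$. The rate follows as in Proposition 4.3. □

## 7. Implementation issues and scope.

For the rule of section 2, the results suggest reshuffling the summands and testing $f$ at $x-\alpha\zeta d/(1-\zeta)$. This test costs one vector operation and no extra gradient. It does not change the iterates within a stage, yet it separates the convergence in Proposition 3.4 from the failure in Proposition 5.3(ii).

The results have the following limits.

- They concern exact values of $f$ and zero tolerance. They do not cover validation losses or running averages.
- The rate is asymptotic, and we do not estimate how far from a minimizer a failing run stops.
- The limit in Proposition 3.4 is shown to be stationary, but not to be a minimizer.
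- The fixed order is treated only for $\zeta=0$.
- Problems in which all $\nabla f_i$ vanish at a solution, as under the growth condition of [15], [16], are exceptional in our sense. Our results concern the complementary case, in which the stepsize must tend to zero.
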